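\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\be}{\mathbf e}
\newcommand{\AD}{\mathit{AD}(1,n)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\title{\bf On the asymptotic equivalence of discrete and continuous observations
for the $\AD$ model without spectral assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare continuous and equidistant discrete observations of the affine diffusion $\AD$, with unknown drift, known diffusion matrix and known initial value. When the Feller index stays in a compact subset of $(1,\infty)$ and the linear part of the drift is bounded, we prove that the Le Cam distance between the two experiments tends to zero with the step $\Delta$, uniformly over all horizons $T\ge1$. Nothing else is assumed on the spectrum of the drift matrix. The result covers the subcritical, critical and supercritical cases simultaneously, including parameter sets on which this matrix has no consistent estimator. We also find the exact condition for equivalence as $T\to\infty$, on compact parameter sets containing a suitable segment with mean reverting volatility. It is $\Delta\to0$ if the smallest Feller index exceeds one, and $\Delta\to0$ with $T=o(\ln(1/\Delta))$ if it equals one. Below one, equivalence never holds.
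\end{abstract}

\section{Introduction}
Affine diffusions \cite{DFS} are standard models for interest rates and stochastic volatility. We consider the class $\AD$, $n\ge1$, of Ben Alaya, Dahbi and Fathallah \cite{BDF1,BDF2}. The process $Z=(Y,X)$ takes its values in $[0,\infty)\times\R^n$ and solves
\begin{equation}\label{model}
\begin{cases}
\mathrm dY_t=(a-bY_t)\dd t+\rho_{11}\sqrt{Y_t}\dd B_t,\\
\mathrm dX_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,(\rho_{J1}\dd B_t+\rho_{JJ}\dd W_t),
\end{cases}
\end{equation}
where $B$ and $W$ are independent Brownian motions of dimensions $1$ and $n$. The initial value is deterministic, with $Y_0>0$. The diffusion matrix $\rho$, with blocks $\rho_{11}>0$, $\rho_{J1}\in\R^n$ and an invertible $\rho_{JJ}$, is known. The unknown parameter is $\tau=(a,b,m,\kappa,\theta)$, where $a>0$, $b\in\R$, $m,\kappa\in\R^n$ and $\theta$ is a real $n\times n$ matrix. The component $Y$ is a Cox--Ingersoll--Ross (CIR) process with Feller index $\nu=2a/\rho_{11}^2$.

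Inference for such models is usually developed for a continuous record on $[0,T]$, and then carried over to observations at times $t_j=j\Delta$, $0\le j\le N$, with $T=N\Delta$. Ben Alaya and Kebaier \cite{BK} did this for the CIR process. Building on Bolyog and Pap \cite{BoP}, the authors of \cite{BDF2} did it for the conditional least squares estimator (CLSE) in the $\AD$ model. They assume $N\Delta^2\to0$ in the subcritical case and in a special critical case. In a special supercritical case their assumptions force $T=o(\ln(1/\Delta))$. This leaves open whether such restrictions belong to the estimator or to the data, and what happens for the other drift matrices.

The known answers at the level of experiments are mostly local. Gobet \cite{Gobet} proved local asymptotic normality (LAN) for sampled ergodic elliptic diffusions; see Shimizu \cite{Shimizu} and Tran and Ng\^o \cite{TN} for non-ergodic elliptic models. Ben Alaya, Kebaier and Tran \cite{BKT} obtained the local limits of the sampled CIR likelihood in the three regimes when $\nu$ is large. Ning \cite{Ning} recently proved LAN for the ergodic CIR process for all $\nu>1$. For Le Cam equivalence with nonparametric drifts, see Dalalyan and Rei\ss\ \cite{DR} in the ergodic case, and Genon-Catalot and Lar\'edo \cite{GL}. The latter compare continuous and sampled scalar diffusions globally and without ergodicity, assuming ellipticity and $N\Delta^2\to0$.

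In this paper we give a global answer for the $\AD$ model. Theorem \ref{main} shows that, if $\nu$ stays in a compact subset of $(1,\infty)$ and $(b,\kappa,\theta)$ is bounded, the Le Cam distance between the sample and the continuous record tends to zero with $\Delta$, \emph{uniformly in the horizon $T\ge1$}. The matrix $\theta$ may mix stable, neutral and explosive eigenvalues, real or complex, with any Jordan structure, and $b$ may have any sign. Hence every limit law for a continuous time estimator is attained by a randomized discrete time estimator as soon as $\Delta\to0$. Theorem \ref{sharp} gives the necessary and sufficient sampling condition for compact parameter sets that contain a segment in the direction of $m$, at their smallest Feller index and with $b>0$. The restriction $T=o(\ln(1/\Delta))$ does occur, but it is caused by the boundary $\nu=1$ and not by supercriticality. We obtain no rate in $\Delta$, and the randomization is not explicit.

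Global equivalence is usually derived from local results by means of a preliminary estimator. This route is closed here. Least squares is known to be inconsistent in vector autoregressions with repeated explosive roots \cite{Nielsen,PM}, and Proposition \ref{example} gives a parameter set, covered by Theorem \ref{main}, on which $\theta$ has no consistent estimator at all. Our proof uses neither an estimator nor a limit theorem. We draw two pairs (parameter, path) independently given the sample, a device borrowed from the Bayesian replica method \cite{ZK}. We then show that the information separating the two parameters in the bridges of length $\Delta$ is a small fraction of that in the bridges of length about one, and that the latter is bounded in probability. The normal form used for this is inspired by the reciprocal characteristics of diffusions \cite{Clark}. The main point is to exclude that the information concentrates on the few time intervals where the noise is atypical. This is done in Proposition \ref{leverage}.

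Section 2 fixes the notation. Section 3 studies the likelihood on time blocks of bounded length. Section 4 compares the two experiments. The appendices contain moment results and the theorems that we quote.

\section{Preliminary}
We write $|\cdot|$ for Euclidean norms, $\|f\|_{1/3}$ for the sum of the supremum norm and the H\"older seminorm of order $1/3$, and $\|P-P'\|=\sup_E|P(E)-P'(E)|$. Let $\PP_\tau$ be the law of $Z$, and let $\PP^T_\tau$ and $\PP_\tau^{N,\Delta}$ be the laws of $(Z_t)_{t\le T}$ and of the sample $(Z_{t_j})_{j\le N}$. For a parameter set $\Theta$, put
\[
\delta(N,\Delta;\Theta)=\inf_{\mathsf M}\sup_{\tau\in\Theta}\|\mathsf M\PP_\tau^{N,\Delta}-\PP^T_\tau\|,
\]
where $\mathsf M$ runs over Markov kernels. The sample is a function of the record, so $\delta$ is the Le Cam distance. For $A\ge2$, let
\[
\Theta_A=\{\tau:\ 1+A^{-1}\le\nu\le A,\ \ |b|+|\kappa|+|\theta|\le A,\ \ m\in\R^n\}.
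\]
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(n,\rho,A)$, whose values may change. Further dependence is shown by a subscript.

Replacing $(Y,X)$ by $\big(4\rho_{11}^{-2}Y,\ 2\rho_{11}^{-1}\rho_{JJ}^{-1}(X-\rho_{11}^{-1}\rho_{J1}Y)\big)$ changes $\tau$ by a linear bijection. This bijection preserves $b$, $\nu$, boundedness of $(b,\kappa,\theta)$, and segments along which only $m$ varies. In all proofs we therefore assume that
\begin{equation}\label{normal}
\mathrm dY=(a-bY)\dd t+2R\dd B,\qquad \mathrm dX=\beta_\tau(Z)\dd t+R\dd W,
\end{equation}
where $R=\sqrt Y$, $a=2\nu$ and $\beta_\tau(y,x)=m-\kappa y-\theta x$. Until $Y$ hits zero,
\begin{equation}\label{log}
\ln Y_t=\ln Y_0-bt+(a-2)\cI_t+2\tilde B_{\cI_t},\qquad \cI_t=\int_0^t\frac{\mathrm ds}{Y_s},
\end{equation}
for a Brownian motion $\tilde B$.

Suppose that $a\ge2$. Then $Y$ stays positive, $\mathrm dR=(\frac{a-1}{2R}-\frac b2R)\dd t+\mathrm dB$, and the laws $\PP^T_\tau$ are mutually equivalent. For a time interval $I$, set
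\[
\ell_\tau(I)=\int_I\frac{\beta_\tau(Z)\cdot\mathrm dX}{Y}-\int_I\Big(\frac{|\beta_\tau(Z)|^2}{2Y}+\frac{(a-1)(a-3)}{8Y}+\frac{b^2Y}{8}\Big)\mathrm dt .
\]
By Girsanov's theorem and It\^o's formula, the log-likelihood ratio on $I$ differs from $\ell_\tau(I)-\ell_{\tau'}(I)$ by a function of the end values of $Z$. So the laws $\mathbb B^I_\tau$ of $Z$ on $I$ given these end values, called bridges, satisfy
\begin{equation}\label{bridge}
\mathrm d\mathbb B^I_\tau/\mathrm d\mathbb B^I_{\tau'}\ \propto\ \exp\big(\ell_\tau(I)-\ell_{\tau'}(I)\big).
\end{equation}
Each $\ell_\tau$ belongs to the finite-dimensional space $\cH$ of functionals
\begin{equation}\label{H}
F(I)=\int_IY^{-1}\big(P_1(Z)\cdot\mathrm dX+P_2(Z)\dd t\big),
\end{equation}
where $P_1$ is affine with values in $\R^n$ and $P_2$ is a polynomial of degree at most two.

Finally, call a function on $[0,l]$, $1\le l\le4$, \emph{tame} if it solves a monic homogeneous linear differential equation with constant coefficients, whose order and characteristic roots are bounded by $C$. With a larger $C$, tameness is preserved by linear combinations, products, differentiation, and solving $\dot x=-\theta x+f$. These equations form a compact family, so tame functions satisfy
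\begin{equation}\label{tame}
\|f\|_{C^2}\le C\|f\|_{L^2}.
\end{equation}
For small $\Delta$ it follows that $\|f\|_{C^2}\le C\max_{t_j\le l}|f(t_j)|$.

\section{Stochastic analysis of the likelihood on blocks}
In this section $\tau\in\Theta_A$, $Y_0\ge c$, $\Delta\le1$ and $T\ge1$. Put $L=\Delta\lceil1/\Delta\rceil$, $M=\lfloor T/L\rfloor$, $s_k=kL$ for $0\le k<M$, $s_M=T$ and $s_{M+1}=T+1$. The \emph{blocks} $I_k=[s_{k-1},s_k]$, $1\le k\le M$, are unions of sampling intervals and have lengths in $[1,4]$. Let
\[
\cC=\sigma(Z_{s_k}:k\le M),\qquad \cG_k=\sigma\big(Y_t:t\notin(s_{k-2},s_{k+1})\big)\quad(2\le k\le M),
\]
and let $\cG_1$ be trivial. Given $\cC$, the paths on the blocks are independent bridges.

\subsection{A normal form}
Fix a block $I_k$, of length $l$, and measure time from its left end. Let $\be=(e_0,e_1)\in\mathcal E=\{1,\dots,2p_0+1\}^2$, where $p_0$ is an absolute constant fixed in (N1) below. Define a tame curve $z=(r^2,x)$ on $[0,l]$ by
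\[
\ddot r=\tfrac{b^2}4r,\quad r_0=R_{s_{k-1}}+e_0,\quad r_l=R_{s_k}+e_1,\qquad \dot x=\beta_\tau(z),\quad x_0=X_{s_{k-1}}.
\]
Note that $r\ge c$. We use the coordinates
\[
\sigma=r_0\ge1,\qquad w=\frac{r^2}{\sigma^2},\qquad \Xi_t=(\eta_t,\xi_t)=\frac{Z_{s_{k-1}+t}-z_t}{\sigma},\qquad \psi=\frac{\sigma^2}{Y}=\frac1{w+\eta/\sigma}.
\]
Given the whole path of $Y$, the process $\xi$ is Gaussian and solves
\begin{equation}\label{xi}
\mathrm d\xi=-(\kappa\eta+\theta\xi)\dd t+\psi^{-1/2}\dd W,\qquad\xi_0=0 .
\end{equation}
The functional \eqref{H} becomes $\int\psi\,(\alpha\cdot\mathrm d\xi+u\dd t)$, where
\[
\alpha(t,\Xi)=\sigma^{-1}P_1(z_t+\sigma\Xi),\qquad u(t,\Xi)=\sigma^{-1}\alpha(t,\Xi)\cdot\dot x_t+\sigma^{-2}P_2(z_t+\sigma\Xi).
\]
We now remove a total differential, which the bridges do not see. Put
\begin{gather*}
\Phi(t,\xi)=\phi(t)+w_t^{-1}\int_0^1\alpha(t,0,v\xi)\cdot\xi\dd v,\qquad \dot\phi=w^{-1}u(\cdot,0)-\tfrac12\tr\nabla_\xi\alpha,\quad\phi(0)=0,\\
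\hat\alpha=w^2(\alpha-\psi^{-1}\nabla\Phi),\qquad \hat u=w^2\big(u-\psi^{-1}\partial_t\Phi-\tfrac12\psi^{-2}\tr\nabla^2\Phi\big).
\end{gather*}
By It\^o's formula, for every subinterval $I=[t',t'']$ of the block,
\begin{equation}\label{nf}
F(I)=\Phi(t'',\xi_{t''})-\Phi(t',\xi_{t'})+\Psi(I),\qquad \Psi(I)=\int_I\psi w^{-2}(\hat\alpha\cdot\mathrm d\xi+\hat u\dd t).
\end{equation}
Here factors that are $C^1$ functions of time can be taken out of the stochastic integrals by integration by parts. This leaves finitely many integrals, which do not involve $z$. Thus, outside one null set, \eqref{nf} holds simultaneously for all $F$ and all curves $z$, even for a curve built from another parameter.

The following properties are read from the definitions.
\begin{itemize}
\item[(N1)] $\hat\alpha$ and $\hat u$ are polynomials in $\Xi$ of degree at most three, with tame coefficients. Their degrees in $\xi$ are at most one and two. At a fixed time $t$, each coefficient equals $P(r_0,r_l,x_0)$, where $P$ depends only on $(F,\tau,l,t)$ and lies in
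\[
\mathcal P=\operatorname{span}\{r_0^{\,i}\,r_l^{\,j}\,\pi(x_0):\ |i|\le p_0,\ 0\le j\le p_0,\ \pi\text{ a monomial of degree}\le p_0\}
\]
for an absolute constant $p_0$.
\item[(N2)] $\hat u(t,0)=0$, and $\xi\mapsto\hat\alpha(t,0,\xi)$ is an antisymmetric linear map.
\end{itemize}
Let $Q_k^{\be}(F)$ be the sum of the squared $L^2[0,l]$ norms of the coefficients of $(\hat\alpha,\hat u)$, and put
\[
Q_k(F)=\sum_{\be\in\mathcal E}Q_k^{\be}(F),\qquad Q(F)=\sum_{k=1}^MQ_k(F).
\]
The size of the noise on the block is measured by $\psi_k^*=\max_{\be}\|\psi\|_\infty$ and
\[
\zeta_k=\sum_{\be\in\mathcal E}\Big(\|w\|_\infty+\|w^{-1}\|_\infty+\|\Xi\|_{1/3}+\int_0^l\psi\dd t+\sum_\pi\sup_{t\le l}\Big|\int_0^t\psi\,\pi(\Xi)\dd\xi\Big|\Big)\ge1,
\]
where $\pi$ runs over the monomials of degree at most three. By \eqref{tame} and integration by parts,
\begin{equation}\label{upper}
|\Psi([0,l])|\le C\zeta_k^C\,Q_k(F)^{1/2}\qquad\text{for all }F\in\cH.
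\end{equation}
To measure the noise inside the sampling intervals, take $\be=(1,1)$ and put $\bar\psi_j=\psi_{t_{j-1}}\wedge\Delta^{-1/4}$,
\[
\omega_j=\Delta^{3/4}+\int_{t_{j-1}}^{t_j}\psi\dd t+\sum_\pi\sup_{t_{j-1}\le t\le t_j}\Big|\int_{t_{j-1}}^t\big(\psi\,\pi(\Xi)-\bar\psi_j\,\pi(\Xi_{t_{j-1}})\big)\mathrm d\xi\Big|,\qquad\varepsilon_k=\sum_{j=1}^{l/\Delta}\omega_j^2 .
\]
The next lemma is proved in Appendix A.

\begin{lemma}\label{moments}
For every $p\ge1$, almost surely,
\[
\E_\tau(\zeta_k^p\mid\cG_k)\le C_p,\qquad \PP_\tau(\psi_k^*>H\mid\cG_k)\le o_H,\qquad \E_\tau(\varepsilon_k^p\mid\cG_k)\le o_{p,\Delta},
\]
where $o_H\to0$ as $H\to\infty$ and $o_{p,\Delta}\to0$ as $\Delta\to0$. These numbers depend only on their indices and on $(n,\rho,A)$.
\end{lemma}

\subsection{A lower bound for the conditional variance}
\begin{proposition}\label{lower}
Let $H\ge1$. Suppose that the end values of $Z$ on $I_k$ are such that $\|w\|_\infty$, $\|w^{-1}\|_\infty$, $\psi_0$, $\psi_l$ and $|\xi_l|$ are at most $H$ for all $\be$. Then
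\[
\Var_\tau(F(I_k)\mid\cC)\ge c_H\,Q_k(F)\qquad\text{for all }F\in\cH .
\]
\end{proposition}
\begin{proof}
We use the following version of the bridge. The bridge of $Y$ is reweighted by the Gaussian density of $\xi_l$ given $Y$. Given $Y$, the bridge of $\xi$ is
\begin{equation}\label{gb}
\xi_t=\tilde\xi_t+K_t(\xi_l-\tilde\xi_l),\qquad K_t=\operatorname{Cov}(\tilde\xi_t,\tilde\xi_l)\Var(\tilde\xi_l)^{-1},
\end{equation}
where $\tilde\xi$ is an unconditioned solution of \eqref{xi}. Expectations below refer to this bridge.

If the claim fails, there are $\be$ and a sequence of parameters, lengths, end values and functionals, indexed by $i$, such that $Q^{\be}_k(F_i)=1$ and $\Var\Psi_i\to0$. Here $\Psi_i$ is taken over the whole block. The end values of $\eta$ are bounded. Passing to a subsequence, we may assume that $l_i$, $\sigma_i^{-1}$ and the end values of $\Xi$ converge, say $\sigma_i^{-1}\to\varsigma\in[0,1]$. By \eqref{tame}, we may also assume that $w_i$ and the coefficients of $(\hat\alpha_i,\hat u_i)$ converge in $C^1$. Functions on $[0,l_i]$ and $[0,l]$ are compared by a linear change of time. The limit $(\hat\alpha,\hat u)$ is nonzero and satisfies (N2). Put
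\[
(\mathsf a,\mathsf u)=(w+\varsigma\eta)^{-1}w^{-2}(\hat\alpha,\hat u).
\]
Call a $C^1$ function $\eta^*$ admissible if it has the limiting end values and $w+\varsigma\eta^*>0$ on $[0,l]$. Such functions exist since $\psi_0,\psi_l\le H$.

\emph{Step 1: every uniform neighbourhood of an admissible $\eta^*$ has probability bounded below as $i\to\infty$.}
Choose $\eta_i^*\to\eta^*$ in $C^1$ with the exact end values, and let $R_i^*=\sigma_i(w_i+\eta_i^*/\sigma_i)^{1/2}$. These functions are bounded below, and
\[
R_i^*-r_i=\eta_i^*\big/\big((w_i+\eta_i^*/\sigma_i)^{1/2}+w_i^{1/2}\big)
\]
is bounded in $C^1$. By Lemma \ref{bessel}(b), the event $\|R-R_i^*\|_\infty<\epsilon$ has probability bounded below under the bridge of $Y$. On this event $\|\eta-\eta_i^*\|_\infty=O(\epsilon)$, and the density of $\xi_l$ given $Y$ is bounded below. For every $Y$, this density is at most $C(\int_0^l\psi^{-1})^{-n/2}$, whose mean is bounded by Lemma \ref{bessel}(a) and the Cauchy--Schwarz inequality. So the lower bound survives the reweighting.

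Since $\Var\Psi_i\to0$, a diagonal argument now gives paths $\eta_i\to\eta^*$, in the uniform norm, such that
\begin{equation}\label{select}
\Var(\Psi_i\mid\eta=\eta_i)\to0,\qquad\E(\Psi_i\mid\eta=\eta_i)-\E\Psi_i\to0 .
\end{equation}

\emph{Step 2: $\mathsf a=0$ and $\mathsf u$ does not depend on $\xi$.}
Given $\eta=\eta_i$, the function $K$ in \eqref{gb} and the mean $\bar\xi_i$ of $\xi$ are bounded in $C^1$. A $C^1$ function $f$ vanishing at both ends has squared Cameron--Martin norm $\|f\|_*^2=\int\psi|\dot f+\theta_if|^2$. By (N1), $\Psi_i(\eta_i,\xi+f)-\Psi_i(\eta_i,\xi)$ is affine in $\xi$, so its mean is its value at $\bar\xi_i$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
|\Psi_i(\eta_i,\bar\xi_i+f)-\Psi_i(\eta_i,\bar\xi_i)|^2\le e^{\|f\|_*^2}\Var(\Psi_i\mid\eta=\eta_i).
\]
In the limit, $\int_0^l(\mathsf a\cdot\dot\xi+\mathsf u)(t,\eta^*,\xi)\dd t$ therefore takes the same value for all $C^1$ paths $\xi$ with the limiting end values. The Euler--Lagrange equations read
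\[
\sum_{q}(\partial_{\xi_p}\mathsf a_q-\partial_{\xi_q}\mathsf a_p)\dot\xi_q-\partial_\eta\mathsf a_p\,\dot\eta^*-\partial_t\mathsf a_p+\partial_{\xi_p}\mathsf u=0,\qquad1\le p\le n .
\]
At an interior time, $(\eta^*,\xi,\dot\eta^*,\dot\xi)$ is arbitrary subject to $w+\varsigma\eta^*>0$. Hence $\mathsf a$ does not depend on $\eta$, and its Jacobian in $\xi$ is symmetric. By (N2), $\mathsf a=0$. The same equations then give $\nabla_\xi\mathsf u=0$.

\emph{Step 3: $\mathsf u=0$.}
By Step 2, the coefficients of all terms of $\Psi_i$ that involve $\xi$ or $\mathrm d\xi$ tend to zero in $C^1$. By \eqref{gb}, $\|\xi\|^2_\infty$ and $\sup_t|\int_0^t\psi\,\pi(\Xi)\dd\xi|$ have bounded means given $\eta=\eta_i$. Thus $\E(\Psi_i\mid\eta=\eta_i)\to\int_0^l\mathsf u(t,\eta^*_t)\dd t$. By \eqref{select}, this limit is the same for all admissible $\eta^*$. Hence $\partial_\eta\mathsf u=0$, and $\mathsf u=0$ by (N2). This contradicts $(\hat\alpha,\hat u)\ne0$.
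\end{proof}

\subsection{The weights of the blocks}
For $1<k<M$, define a quadratic form on $\mathcal P$ and a weight by
\[
q_k(P)=\sum_{\be\in\mathcal E}P(R_{s_{k-1}}+e_0,R_{s_k}+e_1,X_{s_{k-1}})^2,\qquad h_k=\sup_{P\in\mathcal P}\frac{q_k(P)}{\sum_{1<i<M}q_i(P)},
\]
with $0/0=0$. Put $h_1=h_M=1$. The blocks with $1<k<M$ have the same length, so (N1) gives
\begin{equation}\label{lev}
Q_k(F)\le h_kQ(F)\qquad\text{for all }k,\ F\text{ and }\tau .
\end{equation}
The weights are functions of the sample and do not involve the parameter. They depend on both the past and the future, but they cannot single out rare blocks.

\begin{proposition}\label{leverage}
Let $v>0$, and let $V_1,\dots,V_M$ be nonnegative functionals of $Z$ with $\E_\tau(V_k^2\mid\cG_k)\le v^2$. Then
\[
\PP_\tau\Big(\sum_{k=1}^Mh_kV_k>\lambda v\Big)\le C\lambda^{-c},\qquad\lambda\ge1 .
\]
\end{proposition}
\begin{proof}
Markov's inequality handles $k=1$ and $k=M$, so let $1<k<M$. View the $q_k$ as matrices in a fixed basis of $\mathcal P$. For $\epsilon>0$ put
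\[
G=\epsilon\mathbf I+\sum_kq_k,\qquad\mathsf D=\det G,\qquad\mathsf N_k=\tr(\operatorname{adj}(G)\,q_k).
\]
Then $\sum_k\mathsf N_k\le\mathsf D\dim\mathcal P$. As $\epsilon\downarrow0$, the ratio $\mathsf N_k/\mathsf D=\tr(G^{-1}q_k)$ increases to a limit that is at least $h_k$. It suffices to prove the bound with $\mathsf N_k/\mathsf D$ in place of $h_k$, uniformly in $\epsilon$.

Given $Y$, the innovations $X_{s_i}-e^{-(s_i-s_{i-1})\theta}X_{s_{i-1}}$ are independent Gaussian vectors. Their means are $\int_{I_i}e^{-(s_i-t)\theta}(m-\kappa Y_t)\dd t$, and their covariances have eigenvalues between $c\int_{I_i}Y$ and $C\int_{I_i}Y$. Both $\mathsf D$ and $\mathsf N_k$ are nonnegative polynomials of bounded degree in these vectors. Let $\bar{\mathsf D}(Y)$ and $\bar{\mathsf N}_k(Y)$ be their means given $Y$, and let $\bar h_k=\bar{\mathsf N}_k/\bar{\mathsf D}$. By Theorem \ref{CW},
\begin{equation}\label{cw}
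\PP_\tau(\mathsf D\le t\bar{\mathsf D})\le Ct^c,\qquad\E_\tau(\mathsf N_k^2\mid Y)\le C\bar{\mathsf N}_k^2,\qquad\text{and also}\quad\sum_k\bar h_k\le C .
\end{equation}

Let $Y$ and $\tilde Y$ agree outside the window $(s_{k-2},s_{k+1})$. Let $\varrho$, $\Lambda$ and $\tilde\Lambda$ be the quantities of Lemma \ref{bessel} for this window, and put $\Gamma=\Lambda\tilde\Lambda$. We claim that
\begin{equation}\label{stable}
\bar h_k(Y)\le C\Gamma^C\bar h_k(\tilde Y).
\end{equation}
Indeed, changing $Y$ to $\tilde Y$ has two effects.

First, $R_{s_{k-1}}$ and $R_{s_k}$ move by at most $2\Gamma$. The function $r_0^{p_0}P$ is a polynomial of degree at most $2p_0$ in each of $r_0$ and $r_l$, and $r_0\ge1$. By Lagrange interpolation on $\mathcal E$, for fixed innovations each form $q_i$ changes by a factor of at most $C\Gamma^C$ in either direction. The same then holds for $\mathsf D$ and $\mathsf N_k$, because the determinant and the adjugate are homogeneous and monotone on positive matrices.

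Second, the laws of three innovations change. For both paths, their covariances have eigenvalues between $c\varrho^2/\Gamma$ and $C\varrho^2\Gamma^2$, and the means differ by at most $C\varrho\Gamma^2$. So the two standardizations differ by an affine map of $\R^{3n}$ whose coefficients, and those of its inverse, are at most $C\Gamma^C$. The standard Gaussian mean of a nonnegative polynomial of bounded degree on $\R^{3n}$ is its $L^1$ norm, hence is comparable to its largest coefficient. The means of $\mathsf D$ and $\mathsf N_k$ therefore change by a further factor of at most $C\Gamma^C$. This proves \eqref{stable}.

By Lemma \ref{bessel}(a), the event $\tilde\Lambda\le C$ has probability at least $1/2$ given $\cG_k$. Averaging \eqref{stable} over this event gives $\bar h_k\le C\Lambda^C\E_\tau(\bar h_k\mid\cG_k)$. By the Cauchy--Schwarz inequality and \eqref{cw},
\[
\E_\tau(V_k\mathsf N_k/\bar{\mathsf D}\mid\cG_k)\le Cv\,\E_\tau(\bar h_k^2\mid\cG_k)^{1/2}\le Cv\,\E_\tau(\bar h_k\mid\cG_k).
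\]
Hence $\E_\tau\sum_kV_k\mathsf N_k/\bar{\mathsf D}\le Cv$. We conclude by Markov's inequality and \eqref{cw} with $t=\lambda^{-1/2}$.
\end{proof}

\section{Comparison of discrete and continuous time observations}
\subsection{Two paths with the same sample}
Let $\Pi$ be a finitely supported prior on parameters with $\nu\ge1$. Draw $\tau$ from $\Pi$ and $Z$ from $\PP_\tau^T$. Let $(\tau',Z')$ be a copy of $(\tau,Z)$ which is conditionally independent of it given the sample. The two pairs have the same law, and $Z_{t_j}=Z'_{t_j}$ for all $j$. From now on $F=\ell_\tau-\ell_{\tau'}$. For a sampling interval $I$, let $D_I$ be the value of $F(I)$ on $Z$ minus its value on $Z'$. Put
\[
D=\sum_ID_I,\qquad S=\sum_ID_I^2 .
\]

\begin{lemma}\label{replica}
If $\nu\ge1$ on $\Theta$, then $\delta(N,\Delta;\Theta)\le\sup_\Pi\E(1\wedge|D|)$, where $\Pi$ runs over the finitely supported priors on $\Theta$. Moreover, $\PP(|D|>S/2+\lambda\sqrt S)\le\lambda^{-2}$ for all $\lambda>0$.
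\end{lemma}
\begin{proof}
Given $\tau$, $\tau'$ and the sample, $(Z,Z')$ has law $\bigotimes_I(\mathbb B^I_\tau\otimes\mathbb B^I_{\tau'})$. By \eqref{bridge}, exchanging the two paths on $I$ produces a law with density $e^{-D_I}$. Exchanging them everywhere shows that the laws of $(\tau,Z)$ and $(\tau,Z')$ are within $\E(1-e^{-D})_+\le\E(1\wedge|D|)$ in total variation. Now $Z'$ is generated from the sample alone. Applying a Bayes rule of the continuous experiment to $Z'$ and using Theorem \ref{LC}, we get the first assertion.

The exchange on $I$ changes the sign of $D_I$. So, given also all the $|D_I|$, the signs are independent with odds $e^{|D_I|}:1$. The conditional mean of $D_I$ is then $|D_I|\tanh(|D_I|/2)\in[0,D_I^2/2]$, and its conditional variance is at most $D_I^2$. Chebyshev's inequality gives the second assertion.
\end{proof}

Now let $\Pi$ be supported in $\Theta_A$, in the setting of Section 3. A prime marks the quantities of that section computed from $(\tau',Z')$. We abbreviate $Q_k=Q_k(F)$, $Q'_k=Q'_k(F)$, and similarly $Q$ and $Q'$. Note that $\sigma'=\sigma$ and $h_k'=h_k$.

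\begin{lemma}\label{fine}
For small $\Delta$ and all $k$,
\[
Q_k\le C(\zeta_k\zeta_k')^C,\qquad\sum_{I\subset I_k}D_I^2\le C(\zeta_k\zeta_k')^C(\varepsilon_k+\varepsilon_k')\,Q_k .
\]
\end{lemma}
\begin{proof}
Write $\mathsf C$ for any factor $C(\zeta_k\zeta'_k)^C$. The tame function $f=(z'-z)/\sigma$ equals $\Xi-\Xi'$ at the sampling times, so $\|f\|_{C^2}\le\mathsf C$. Also $|r-r'|\le|f|w^{-1/2}\le\mathsf C$. Applying \eqref{tame} to $r-r'$ and evaluating the second derivative at $0$, we get $|b^2-b'^2|\sigma\le\mathsf C$.

For $F=\ell_\tau-\ell_{\tau'}$ we have $P_1=\beta_\tau-\beta_{\tau'}$, and a direct computation gives
\[
u=\alpha\cdot(\kappa\eta+\theta\xi)+\tfrac12|\alpha|^2+c_1\sigma^{-2}+\tfrac18(b'^2-b^2)(r^2+\sigma\eta)\psi^{-1},\qquad|c_1|\le C .
\]
The linear part of $\alpha$ is bounded. Its constant part is $\sigma^{-1}(\dot x-\dot x'+\beta_{\tau'}(z')-\beta_{\tau'}(z))$, whose $C^1$ norm is at most $C\|f\|_{C^2}$. The term of $u$ containing $r^2\psi^{-1}$ is absorbed by $\phi$ and does not contribute to $\hat u$. All other coefficients of $u$ are at most $\mathsf C$. This proves the first bound.

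For the second bound, apply \eqref{nf} to both paths with the \emph{same} curve $z$ and $\be=(1,1)$. On $I=[t_{j-1},t_j]$ the terms in $\Phi$ cancel in $D_I$. The coefficients of $w^{-2}(\hat\alpha,\hat u)$ have $C^1$ norms at most $\mathsf C\sqrt{Q_k}$. Integrating these coefficients by parts, and using $\bar\psi_j\Delta\le\Delta^{3/4}$, we obtain for the path $Z$
\[
\Psi(I)=\bar\psi_j\,(w^{-2}\hat\alpha)(t_{j-1},\Xi_{t_{j-1}})\cdot(\xi_{t_j}-\xi_{t_{j-1}})+O\big(\mathsf C\sqrt{Q_k}\,\omega_j\big).
\]
The coordinates of $Z'$ relative to $z$ are $\Xi'+f$. Expanding in powers of $\Xi'$ gives the same formula for $Z'$, with $\omega_j'$ and with the increment of $\xi'$. The factor in front of the increment is unchanged, since $\Xi'+f=\Xi$ and $\psi'=\psi$ at $t_{j-1}$. The two increments differ by at most $\mathsf C\Delta$. Thus $|D_I|\le\mathsf C\sqrt{Q_k}(\omega_j+\omega'_j)$.
\end{proof}

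\subsection{Equivalence above the Feller boundary}
\begin{theorem}\label{main}
Consider the model \eqref{model}, and fix $n$, $\rho$ and $A\ge2$. Then
\[
\lim_{\Delta\to0}\ \sup_{N\ge1/\Delta}\ \sup_{Y_0\ge1/A,\ X_0\in\R^n}\ \delta(N,\Delta;\Theta_A)=0 .
\]
\end{theorem}
\begin{proof}
The symbols $O_\PP$ and $o_\PP$ refer to $\Delta\to0$ and are uniform in $N$, $Z_0$ and $\Pi$. By Lemma \ref{replica}, we must show that $D=o_\PP(1)$. Proposition \ref{leverage} applies to each of the pairs $(\tau,Z)$ and $(\tau',Z')$, with the same weights $h_k$.

\emph{Step 1.} By Lemma \ref{moments} and Proposition \ref{leverage},
\[
\sum_kh_k(\zeta_k\zeta_k')^C\varepsilon_k\le\Big(\sum_kh_k\zeta_k^{2C}\varepsilon_k^2\Big)^{1/2}\Big(\sum_kh_k\zeta_k'^{\,2C}\Big)^{1/2}=o_\PP(1),
\]
and the same holds with $\varepsilon'_k$. Lemma \ref{fine} and \eqref{lev} give $S=o_\PP(1)Q$. By Lemma \ref{replica},
\begin{equation}\label{one}
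|D|\le o_\PP(1)\,(Q+\sqrt Q).
\end{equation}

\emph{Step 2.} In the conditional expectations below, $\tau$, $\tau'$ and $F$ are frozen, and a functional without argument is evaluated on $[0,T]$. Define
\[
\mathcal J=\E_\tau(F\mid\cC)-\E_{\tau'}(F\mid\cC).
\]
Put $\bar\zeta_k=\E_\tau(\zeta_k^{p_1}\mid\cC)$, for a large constant $p_1$. For any $G\in\cH$, by \eqref{nf} and \eqref{upper}, the second and fourth central moments of $G(I_k)$ given $\cC$ are at most $C\bar\zeta_kQ_k(G)$ and $C\bar\zeta_kQ_k(G)^2$. By the Markov property, $\bar\zeta_k$ is also the conditional expectation given the path outside the interior of $I_k$. That $\sigma$-field contains $\cG_k$, so $\E_\tau(\bar\zeta_k^2\mid\cG_k)\le C$. Hence, simultaneously for all $G\in\cH$,
\[
\Var_\tau(G\mid\cC)\le CQ(G)\sum_kh_k\bar\zeta_k=O_\PP(1)\,Q(G).
\]
Using a basis which is orthonormal for the conditional covariance, we also see that
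\[
\E_\tau\sup_{G\in\cH}\frac{(G-\E_\tau(G\mid\cC))^2}{\Var_\tau(G\mid\cC)}\le\dim\cH .
\]
Both bounds are uniform over $\cH$, so they apply to the random element $F$. Thus the value of $F$ on $Z$ is within $O_\PP(1)\sqrt Q$ of $\E_\tau(F\mid\cC)$. Likewise its value on $Z'$ is within $O_\PP(1)\sqrt{Q'}$ of $\E_{\tau'}(F\mid\cC)$. Therefore
\begin{equation}\label{two}
\mathcal J\le|D|+O_\PP(1)\sqrt{Q+Q'} .
\end{equation}

\emph{Step 3.} By \eqref{bridge}, $\mathcal J=\sum_k(\mathcal K_k+\mathcal K_k')$, where $\mathcal K_k\ge0$ is the Kullback--Leibler divergence of $\mathbb B_\tau^{I_k}$ from $\mathbb B_{\tau'}^{I_k}$ and $\mathcal K_k'\geq0$ is the reverse one. Call $k$ good if $\zeta_k$, $\bar\zeta_k$, $\psi_k^*$ and their primed versions are all at most $H$. Apply Proposition \ref{leverage} to the indicators that these six bounds fail. By Lemma \ref{moments}, the total weight $\sum h_k$ of the blocks that are not good is at most $1/2$, with a probability that tends to one uniformly as $H\to\infty$. On this event, by \eqref{lev}, the good blocks carry at least half of $Q$ and half of $Q'$.

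Let $k$ be good, and let $U$ be the variable $F(I_k)$ centred under $\mathbb B_\tau^{I_k}$. Under this law, $\E U^2\ge c_HQ_k$ by Proposition \ref{lower}, and $\E U^4\le C_HQ_k^2$. Also $Q_k\le C_H$ by Lemma \ref{fine}. The Paley--Zygmund inequality gives $\E(1\wedge U^2)\ge c_HQ_k$. Since $e^{-t}-1+t\ge c(1\wedge t^2)$,
\[
\mathcal K_k=\ln\E e^{-U}=\ln\big(1+\E(e^{-U}-1+U)\big)\ge c_HQ_k .
\]
By symmetry, $\mathcal K'_k\ge c_HQ'_k$. We have shown that
\begin{equation}\label{three}
Q+Q'\le O_\PP(1)\,\mathcal J .
\end{equation}

Combining \eqref{one}, \eqref{two} and \eqref{three} gives $Q+Q'\le o_\PP(1)Q+O_\PP(1)\sqrt{Q+Q'}$. Hence $Q=O_\PP(1)$, and \eqref{one} yields $D=o_\PP(1)$.
\end{proof}

\begin{corollary}
Fix $Z_0$, and let $\Delta_N\to0$ with $T_N=N\Delta_N\ge1$. There are Markov kernels $\mathsf M_N$, not depending on $\tau$, such that $\|\mathsf M_N\PP_\tau^{N,\Delta_N}-\PP_\tau^{T_N}\|\to0$ uniformly on every $\Theta_A$.
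\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $A=A_N$ tending to infinity slowly enough.
\end{proof}

Any statistic of the continuous record, such as the CLSE or the maximum likelihood estimator, can be evaluated on the output of $\mathsf M_N$. It keeps its limit laws, under any normalization, at every parameter with $\nu>1$. The local limit experiments at these parameters also coincide. For instance, those found by Benke and Pap \cite{BeP} for the continuously observed Heston model ($n=1$, $\theta=0$) hold for the sampled model.

\subsection{The exact sampling condition}
\begin{theorem}\label{sharp}
Fix $Z_0$ and a compact parameter set $\Theta$, and put $\nu_*=\min_\Theta\nu$. Let $T_N=N\Delta_N\to\infty$. Then $\delta(N,\Delta_N;\Theta)\to0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\nu_*>1$ and $\Delta_N\to0$;
\item[(ii)] $\nu_*=1$, $\Delta_N\to0$ and $T_N/\ln(1/\Delta_N)\to0$.
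\end{enumerate}
Suppose moreover that $\Theta$ contains a nondegenerate segment along which only $m$ varies, with $\nu=\nu_*$ and $b>0$. Then $\delta(N,\Delta_N;\Theta)\to0$ only in these two cases.
\end{theorem}
\begin{proof}
We drop the index $N$, and constants may depend on $\Theta$ and $Z_0$. Case (i) follows from Theorem \ref{main}.

Consider case (ii), and put $\epsilon=\Delta^{1/100}$. Since $\E_\tau\sup_{t\le T}|Z_t|^2\le Ce^{CT}$, there is $C_1$ such that $\sup_{t\le T}|Z_t|<e^{C_1T}\le1/\epsilon$ with probability tending to one, uniformly on $\Theta$. Stop $Y$ when it leaves $(\epsilon,e^{C_1T})$. The stopped process $C_1T-\ln Y$ is nonnegative, and by \eqref{log} its mean at time $T$ is at most $CT$. So an exit through $\epsilon$ before time $T$ has probability at most $CT/\ln(1/\epsilon)\to0$.

Fix a basis of $\cH$. On $\{y\ge\epsilon,\ |z|\le1/\epsilon\}$, the integrands of its elements have Lipschitz constants $O(\epsilon^{-4})$, and the coefficients of \eqref{normal} are $O(\epsilon^{-1})$. Up to the exit from this set, each basis element therefore differs from its left-point Riemann sum by $O(T\epsilon^{-6}\sqrt\Delta)=o(1)$ in $L^1$. The Riemann sums agree on $Z$ and $Z'$, and $F$ has bounded coordinates in the basis. Thus $D\to0$ in probability, uniformly in $\Pi$, and Lemma \ref{replica} applies.

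For the converse, take two points of the segment whose values of $m$ differ by $\lambda v$, where $|v|=1$ and $\lambda>0$ is small. They give the same law to $Y$. Given $Y$, the two laws of $X$ are Gaussian and differ by a shift of Cameron--Martin norm $\lambda\sqrt{\cI_T}$. Reveal the whole path of $Y$ in the discrete experiment too. The norm of the shift is then $\lambda\sqrt{\cI^\Delta}$, where
\[
\cI^\Delta=\sum_I\sup_{g\ne0}\frac{\big(\int_Iv\cdot e^{t\theta^{\mathsf T}}g\dd t\big)^2}{\int_IY_t|e^{t\theta^{\mathsf T}}g|^2\dd t}<\infty ,
\]
the sum being over the sampling intervals. Let $\mathcal N$ be standard normal and put $\varphi(t)=\PP(|\mathcal N|\le t/2)$. Kernels contract total variation, so
\begin{equation}\label{lb}
2\delta\ge\E\varphi\big(\lambda\sqrt{\cI_T}\big)-\E\varphi\big(\lambda\sqrt{\cI^\Delta}\big).
\end{equation}
The behaviour of $\cI_T$ used in the three cases below is classical; see Overbeck \cite{Overbeck} and \cite{BK}.

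\emph{Case $\nu_*<1$.} The process $Y$ hits zero almost surely, and by \eqref{log} $\cI$ is infinite at that time. Letting $\lambda\to0$ in \eqref{lb} gives $2\delta\ge\PP(\cI_T=\infty)\to1$.

\emph{Case $\nu_*=1$.} If (ii) fails, then $\ln(1/\Delta)\le CT$ along a subsequence. Refining the grid can only decrease $\delta$, so we may also assume $\Delta\le1$. Then $\ln N\le CT$ and $\cI^\Delta\le C\sum_I\Delta^2/\int_IY$. Here $Y$ is the squared norm of a planar Ornstein--Uhlenbeck process started away from zero, so $\PP(Y_t\le y)\le Cy$ for all $t$ and $y$. If the average of $Y$ on $I$ is less than $N^{-2}$, then $Y<2N^{-2}$ on half of $I$. This has probability $O(N^{-2})$. Outside an event of probability $O(1/N)$, Jensen's inequality therefore gives
\[
\cI^\Delta\le C\int_0^T\frac{\mathrm dt}{Y_t+N^{-2}},
\]
and the right side has mean at most $CT\ln N\le CT^2$. On the other hand, $\ln Y_T$ is tight. By \eqref{log}, with probability tending to one, $\cI_T$ exceeds the hitting time of $bT/4$ by $\tilde B$, which has the law of $(bT/4\mathcal N)^2$. Taking $\lambda=\lambda_0/T$ in \eqref{lb}, we get
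\[
\liminf2\delta\ge\E\varphi\big(\lambda_0b/(4|\mathcal N|)\big)-C\lambda_0 .
\]
This is positive for small $\lambda_0$, because $\E|\mathcal N|^{-1}=\infty$.

\emph{Case $\nu_*>1$.} Suppose that $\Delta\ge3\Delta_0>0$ along a subsequence. By orthogonal projection,
\[
\cI_T-\cI^\Delta=\sum_Id(I),\qquad d(I)=\min_g\int_I|R_t^{-1}v-R_te^{t\theta^{\mathsf T}}g|^2\dd t .
\]
The function $d$ is superadditive. For large $T$, at least $T/(2\Delta_0)$ of the cells $[i\Delta_0,(i+1)\Delta_0]$ lie within a single sampling interval. On a cell, $d$ is a fixed functional of the shifted path of $Y$, and it is almost surely positive since $Y$ is not differentiable. By the ergodic theorem, for small $c$, eventually fewer than $T/(4\Delta_0)$ cells in $[0,T]$ have $d<c$. Hence $\liminf(\cI_T-\cI^\Delta)/T>0$, whereas $\cI_T/T\to b/(a-2)$. Taking $\lambda=T^{-1/2}$ in \eqref{lb} gives $\liminf\delta>0$.
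\end{proof}

\subsection{A supercritical case without consistent estimator}
The following compact parameter set lies in some $\Theta_A$, so Theorem \ref{main} applies to it.

\begin{proposition}\label{example}
In \eqref{normal}, let $n=2$, $a>2$, $b=-2$ and $m=\kappa=0$. Let $\theta$ range over $\theta_*=-2\mathbf I_2$ and the matrices $\theta_v=-2vv^{\mathsf T}$, $|v|=1$. No estimator based on $(Z_t)_{t\le T}$ is consistent, as $T\to\infty$, at all these values of $\theta$.
\end{proposition}
\begin{proof}
Condition on $Y$. By the time change in the proof of Lemma \ref{bessel} and the H\"older continuity of Bessel paths, $e^{-2t}Y_t$ converges exponentially fast to a positive limit. Under $\theta_*$, the process $e^{-2t}X_t$ is a time-changed planar Brownian motion with finite remaining variance $V_t=\int_t^\infty e^{-4s}Y_s\dd s$. Write its limit as $\lambda v$, with $\lambda\in\R$ and $v$ in a half circle. The pair $(\lambda,v)$ has a density.

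Given $(\lambda,v)$, the components of $X$ along $v$ and $v^\perp$ are independent. After integration over $\lambda$, the law of the first is absolutely continuous with respect to its law under $\theta_v$. The second, $U$, comes from a Brownian bridge ending at zero, so
\[
\mathrm dU_t=(2-e^{-4t}Y_t/V_t)\,U_t\dd t+R_t\dd\tilde W_t
\]
for a Brownian motion $\tilde W$. The coefficient in brackets tends to zero exponentially fast, and $\E(U_t^2\mid Y,v)=O(Y_t)$. By Girsanov's theorem, the law of $U$ on $[0,\infty)$ is absolutely continuous with respect to the driftless law, which is its law under $\theta_v$. Consequently $\PP_{\theta_*}\ll\int\PP_{\theta_v}\dd v$. The trace of an estimator that is consistent at every $\theta_v$ tends to $-2$ in probability under this mixture, and hence under $\PP_{\theta_*}$. But $\tr\theta_*=-4$.
\end{proof}

\appendix
\section{Moment results}
\begin{lemma}\label{bessel}
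Let $\tau\in\Theta_A$ and $1\le l\le8$, and condition $R$ on arbitrary positive values $R_0$ and $R_l$. Let $\gamma$ solve $\ddot\gamma=b^2\gamma/4$ with these end values. Put $\varrho=1+R_0+R_l$, $I^\circ=[\frac14,l-\frac14]$ and
\[
\Lambda=1+\|R-\gamma\|_{1/3}+\int_{I^\circ}\frac{\varrho^2}{Y_t}\dd t .
\]
The following statements hold uniformly in $\tau$, $l$ and the end values.
\begin{enumerate}
\item[(a)] $\E\Lambda^p\le C_p$ for all $p$, and $\sup_{I^\circ}\varrho^2/Y$ is tight.
\item[(b)] If $R^*\ge1/H$ has the same end values and $\|R^*-\gamma\|_{C^1}\le H$, then $\PP(\|R-R^*\|_\infty<\epsilon)\ge c_{H,\epsilon}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider first the unconditioned process on a bounded time interval. Since $a-2\ge c$, the variable $E=\sup_{v\ge0}(-2\tilde B_v-(a-2)v/2)$ is exponential with bounded mean. By \eqref{log},
\begin{equation}\label{basic}
\tfrac12(a-2)\,\cI_t-\ln Y_t\le E+|b|t-\ln Y_0 .
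\end{equation}
Thus $\cI_t$ and $\sup_{s\le t}\ln^+(1/Y_s)$ have $L^p$ norms at most $C_p(1+\ln^+(1/Y_0))$.

We have $R_t=e^{-bt/2}\tilde R(\int_0^te^{bs}\mathrm ds)$, where $\tilde R$ is a Bessel process of dimension $a$. This transformation maps affine functions to solutions of $\ddot\gamma=b^2\gamma/4$. After scaling, we may thus assume $b=0$ and $l=1$, with $I^\circ=[c,1-c]$.

By Theorem \ref{PY}, $R$ stochastically dominates $(1-t)\tilde R(t/(1-t))$, where now $\tilde R_0=0$. By \eqref{basic} applied from a positive time, $\int_{I^\circ}Y^{-1}$ has bounded moments and $\sup_{I^\circ}Y^{-1}$ is tight. By scaling, the integral of $\tilde R^{-3/2}$ over $[2^{-j},2^{1-j}]$ has the law of $2^{-j/4}\int_1^2\tilde R^{-3/2}$. Summing over $j$ shows that $\int_0^{2/3}R^{-3/2}$ has bounded moments.

Let $\mu=a/2-1$, and let $\mathrm I_\mu$ be the modified Bessel function. The transition density of $\tilde R$ is $\frac yt(\frac yx)^\mu e^{-(x^2+y^2)/2t}\,\mathrm I_\mu(\frac{xy}t)$. So the bridge solves
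\[
\mathrm dR_t=\frac{R_1-R_t}{1-t}\dd t+\frac1{R_t}\,g\Big(\frac{R_tR_1}{1-t}\Big)\mathrm dt+\mathrm d\hat B_t,\qquad g(s)=\frac12+s\Big(\frac{\mathrm I_\mu'(s)}{\mathrm I_\mu(s)}-1\Big),
\]
for a Brownian motion $\hat B$. The expansions of $\mathrm I_\mu$ at zero and infinity give $|g|\le C$. We have $R_t-\gamma_t=(1-t)\int_0^t(1-s)^{-1}(\mathrm d\hat B_s+gR_s^{-1}\mathrm ds)$. By H\"older's inequality, the norm $\|R-\gamma\|_{1/3}$ on $[0,2/3]$ has bounded moments. Time reversal covers $[1/3,1]$. On $I^\circ$ we have $\varrho\le C(1+\gamma)$, and therefore
\[
\varrho^2/Y\le C(1+\|R-\gamma\|_\infty)^2(1+1/Y).
\]
This proves (a).

On positive paths, the density of the bridge with respect to the Brownian bridge is
\[
\frac{e^s}{\sqrt{2\pi s}\,\mathrm I_\mu(s)}\exp\Big(-\frac{(a-1)(a-3)}8\int_0^1\frac{\mathrm dt}{R_t^2}\Big),\qquad s=R_0R_1 .
\]
The first factor is at least $c$. The second is at least $c_H$ on paths above $1/(2H)$. The Cameron--Martin theorem for the Brownian bridge now gives (b).
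\end{proof}

\begin{proof}[Proof of Lemma \ref{moments}]
For $k\ge2$, apply Lemma \ref{bessel}(a) to the window $[s_{k-2},s_{k+1}]$, whose inner part contains $I_k$. For $k=1$, take $\gamma_t=R_0e^{-bt/2}$ and $\varrho=1+R_0$, and define $\Lambda$ with both the norm and the integral taken on $I_1$. The conclusions of (a) then follow from \eqref{basic} and the equation of $R$.

On $I_k$ we have $c\varrho\le1+\gamma\le C\varrho$. The function $r-\gamma$ solves the same linear equation as $\gamma$, with end values $O(\Lambda)$, so $\|r-\gamma\|_{C^1}\le C\Lambda$. Since $r\ge c$, it follows that $c\varrho/\Lambda\le r\le C\varrho\Lambda$ and $\|R-r\|_{1/3}\le C\Lambda$. Hence $\psi\le C\Lambda^2\varrho^2/Y$, which gives the assertion on $\psi_k^*$. As $\eta=2\sqrt w(R-r)+(R-r)^2/\sigma$, the quantities $\|w^{\pm1}\|_\infty$, $\|\eta\|_{1/3}$, $\|\psi^{-1}\|_\infty$ and $\int\psi$ are at most $C\Lambda^C$. Given $Y$, apply the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion to \eqref{xi}. The bracket of each component of $\int\psi\,\pi(\Xi)\dd\xi$ is $\int\psi\,\pi(\Xi)^2\dd t$, so we obtain $\E_\tau(\zeta_k^p\mid Y)\le C_p\Lambda^{Cp}$. This gives the assertion on $\zeta_k$.

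Put $\chi=\Delta^{1/12}+\mathbf 1\{\psi_k^*>\Delta^{-1/4}\}$, which is a function of $Y$. Since $\|\psi^{-1}\|_{1/3}\le C\zeta_k$, we have $|1-\bar\psi_j/\psi|\le C\zeta_k\chi$ on $[t_{j-1},t_j]$. On this interval, therefore,
\[
|\psi\,\pi(\Xi)-\bar\psi_j\,\pi(\Xi_{t_{j-1}})|\le C\zeta_k^C\chi\,\psi,\qquad\int_{t_{j-1}}^{t_j}\psi\dd t\le\zeta_k\chi .
\]
Using the Burkholder--Davis--Gundy inequality again, we get
\[
\E_\tau(\omega_j^{2p}\mid Y)^{1/p}\le C\Delta^{3/2}+C_p\Lambda^C\chi\int_{t_{j-1}}^{t_j}\psi\dd t .
\]
By Minkowski's inequality, $\E_\tau(\varepsilon_k^p\mid Y)^{1/p}\le C\Delta^{1/2}+C_p\Lambda^C\chi$. Given $\cG_k$, all moments of the right side tend to zero uniformly as $\Delta\to0$.
\end{proof}

\section{Results quoted from the literature}
\begin{theorem}[Le Cam {\cite[Chapter 2]{LeCam}}; for kernels see also {\cite[Section 9]{Nussbaum}}]\label{LC}
Let $(P_\tau)$ and $(P'_\tau)$ be dominated experiments on Polish spaces, with the same parameter set. Then $\inf_{\mathsf M}\sup_\tau\|\mathsf MP_\tau-P'_\tau\|$ is the supremum of the minimal Bayes risk in the first experiment minus that in the second. The supremum is over finitely supported priors, finite action sets and losses with values in $[0,1]$.
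\end{theorem}

\begin{theorem}[Carbery and Wright \cite{CW}; hypercontractivity {\cite[Chapter 5]{Janson}}]\label{CW}
Let $P$ be a nonzero random variable which is a polynomial of degree at most $p$ in a Gaussian vector of any dimension. Then $\PP(|P|\le t\,\E|P|)\le C_pt^{1/p}$ for all $t>0$, and $\E P^2\le C_p(\E|P|)^2$, where $C_p$ depends only on $p$.
\end{theorem}

\begin{theorem}[Pitman and Yor {\cite[Section 5]{PY}}]\label{PY}
A squared Bessel bridge of dimension $a>0$ on $[0,1]$, with any end values, has the law of the sum of the squared bridge from $0$ to $0$ of the same dimension and an independent nonnegative process. The Bessel bridge from $0$ to $0$ has the law of $(1-t)\tilde R(t/(1-t))$, where $\tilde R$ is a Bessel process of dimension $a$ started at $0$.
\end{theorem}

\end{document}
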